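\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{objective}{Objective}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tth}{\tilde\theta}
\newcommand{\sq}{\hfill$\diamond$}

\title{Optimal Load Frequency Control\\ without passivity or damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We design a nonlinear distributed controller for optimal Load Frequency Control (OLFC) that needs neither passive generation nor damping. Each of $n$ controlled areas may have any stable, strictly proper linear turbine-governor with unit static gain and no zeros on the imaginary axis. Relative degree, right half-plane zeros and input delay are arbitrary. Without damping, no linear controller stabilizes all networks once the relative degree is two, and no nontrivial causal controller makes a delayed area passive. Our controller filters the local frequency through its own empirical autocorrelation, and so dissipates energy on every small set of frequencies at once. Its gains depend only on the turbine-governors and inertias of the controlled areas. For every linearized lossless flux-decay network with a nondegenerate energy minimum at the optimal dispatch, we prove frequency regulation and economic dispatch from all initial conditions. The $\mathcal L_2$ gain from demand to frequency, both weighted by the turbine dynamics, is of order $n$, whatever the topology, the susceptances and the number of uncontrolled areas. For the nonlinear network, convergence is local and requires detectability. Some growth with $n$ is unavoidable: with delay, no decentralized controller bounds frequency and generation with a gain $n^\alpha$, $\alpha<2/3$. The controller needs a model of its own turbine-governor and unbounded memory, and our constants are very conservative.
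\end{abstract}

\section{Introduction}
In optimal Load Frequency Control (OLFC), the areas of a power network remove frequency deviations while sharing the demand at the least cost. An area knows its own plant well, but knows little about the rest of the grid. Passivity is the usual answer to this lack of information. A lossless network is incrementally passive from generated power to frequency, so a passive generation scheme can be connected to it whatever the lines are \cite{TBD}. Real generation, however, is not passive. A turbine with its governor typically has relative degree two or more, a hydro turbine has a zero in the right half-plane \cite{BJD}, and set points arrive with a delay.

The literature makes up for this in three ways. The first is to rely on damping. The conditions in \cite{TD,Kasis} cover the shortage of passivity with frequency dependent load, and fail when it vanishes. The second is to use knowledge of the network. The scale-free criterion of \cite{PM} admits delays, but needs a bound on the susceptances at each bus. The low-gain result of \cite{SP} needs a network that is already exponentially stable, and a gain below a threshold that depends on it. The third is to restore passivity, either with additional actuators \cite{KRP} or with nonlinear feedback. The latter is the idea of Trip, Cucuzzella, De Persis, van der Schaft and Ferrara \cite{T}, whose paper is our starting point. They confine a second order turbine-governor to a sliding manifold on which it is passive, and thereby remove the restrictions on its time constants. Their design concerns a minimum phase model without delay, and assumes a bound on a term that contains the derivatives of the line flows.

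One might expect that at least one of these three resources is necessary. Actuator dynamics are known to destabilize the collocated control of undamped structures \cite{GC}. Moreover, converse passivity theorems show that a linear system must be passive in order to be stable against all passive environments \cite{CH,KvdS}. We show that a nonlinear controller can do without all three.

\subsection{Main contributions}
We construct a distributed controller with a continuous input for turbine-governors of any relative degree, with any number of right half-plane zeros and any known delay (Assumption~\ref{a:tg}). It uses no information on the lines, the damping, the demand or the uncontrolled areas. On every linearized network that satisfies Assumptions~\ref{a:d}--\ref{a:opt}, it achieves OLFC from all initial conditions. It does so with one explicit bound for all such networks, including those with no damping at all. On a detectable nonlinear network it achieves OLFC locally (Theorem~\ref{th:main}). In this generality neither linear control nor passivation can succeed (Proposition~\ref{pr:no}). The bound grows linearly with the number $n$ of controlled areas. We prove that, with delay, growth of order $n^{\alpha}$ for every $\alpha<2/3$ is unavoidable under decentralized control (Theorem~\ref{th:low}).

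The design rests on two observations. A passive network may resonate anywhere, but the total width of its resonances is bounded in terms of the inertias alone. And although a generator with a lag cannot dissipate at all frequencies, nonlinear feedback can make it dissipate on \emph{every} frequency set of small measure, without being told which one matters.

Several ingredients have known relatives. The bound on the resonances is a weak-type estimate of a classical kind \cite{Loomis}. The autocorrelation filter is a gradient adaptation law as used in adaptive filtering \cite{WS}, with a normalization in the spirit of scale-free online learning \cite{OP}. The link between such laws and passivity is discussed in \cite{CP}. The lag is compensated by prediction, as in \cite{Artstein}. It is also known that nonlinear control can outperform linear control against time-invariant uncertainty \cite{PS,Vinnicombe}, although in other problems it cannot \cite{KGP}. We are not aware of an earlier controller, decentralized or not, with a uniform gain through such actuators for passive plants of unbounded order.

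\subsection{Outline}
Section~\ref{s:model} gives the model and Section~\ref{s:pass} the properties of the network that we use. Section~\ref{s:opt} states the objectives and the obstacles to them. The controller is defined in Section~\ref{s:ctrl} and analyzed in Section~\ref{s:stab}. Section~\ref{s:case} derives the lower bound from a chain of areas, and Section~\ref{s:concl} concludes.

\section{Nonlinear power network model}\label{s:model}
Signals are defined on $\R$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathcal L_2(\R)$. The signal $[z]_T$ equals $z$ on $[0,T]$ and zero elsewhere. For a measurable set $\Omega\subset\R$, of Lebesgue measure $|\Omega|$, we put
\[
\|z\|_\Omega^2=\frac1{2\pi}\int_\Omega|\hat z(\omega)|^2d\omega ,
\]
where $\hat z$ is the Fourier transform of $z$.

We use the flux-decay model of \cite{T}, and allow in addition for uncontrolled areas. There are $N$ areas, joined by lossless lines that form a connected graph. The voltage angle $\delta_i$, frequency deviation $f_i$ and voltage $V_i$ of area $i$ obey
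\begin{equation}\label{net}
\begin{split}
\dot\delta_i&=f_i\\
M_i\dot f_i&=-D_if_i+P_i-P_{di}-\partial U/\partial\delta_i\\
T_{Vi}\dot V_i&=-X_i\,\partial U/\partial V_i ,
\end{split}
\end{equation}
where
\[
U=\sum_i\frac{(V_i-\overline E_{fi})^2}{2X_i}
+\sum_{\{i,j\}}\frac{\Gamma_{ij}}2\big|V_ie^{\jmath\delta_i}-V_je^{\jmath\delta_j}\big|^2 .
\]
Here $P_i$ is the generation, $P_{di}$ the demand and $\overline E_{fi}$ the constant exciter voltage. The inertia $M_i$, the time constant $T_{Vi}$, the reactance $X_i=X_{di}-X'_{di}$ and the magnitudes $\Gamma_{ij}$ of the line susceptances are positive. The damping $D_i\ge0$ \emph{may be zero}.

Areas $1,\dots,n$, with $1\le n\le N$, are controlled. From now on $f$, $P$ and $P_d$ denote the vectors in $\R^n$ that belong to these areas. Their generation is
\begin{equation}\label{tg}
P=Hu,\qquad H=\diag(H_1,\dots,H_n),
\end{equation}
where $u_i$ is the total command to the governor, including any droop term.

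\begin{assumption}({\bf Turbine-governor dynamics})\label{a:tg}
For $i\le n$ we have $H_i(s)=e^{-h_is}H_i^0(s)$ with $h_i\ge0$. The function $H_i^0$ is real rational, stable and strictly proper, has no zeros on the imaginary axis, and $H_i^0(0)=1$. Area $i$ knows $H_i$ and measures $f_i$. \sq
\end{assumption}

This covers the model $1/((1+T_ts)(1+T_gs))$ of \cite{T}, reheat turbines and linear hydro turbines, each with or without delay.

\begin{assumption}({\bf Demand})\label{a:d}
In the uncontrolled areas, generation and demand are constant. In the controlled areas $P_d=\overline P_d+Hd$, with an unknown constant $\overline P_d$ and an unknown $d\in\mathcal L_2(\R)$. \sq
\end{assumption}

If $r$ is the largest relative degree of the $H_i^0$, then every fluctuation in the Sobolev space $W^{r,2}$ has the form $Hd$, with $\|d\|$ bounded by a multiple of its Sobolev norm. The effect of an arbitrary initial state of the turbine-governors can also be absorbed in $d$.

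The controller uses the all-pass function
\begin{equation}\label{Theta}
\Theta_i(\jmath\omega)=\frac{\overline{H_i(\jmath\omega)}}{H_i(\jmath\omega)}=\int_\R e^{\jmath\omega s}\vartheta_i(ds).
\end{equation}
By partial fractions, the real measure $\vartheta_i$ is a point mass at $2h_i$ plus an exponentially decaying density. The noncausal operator $(\Theta_iw)(t)=\int w(t+s)\vartheta_i(ds)$ is an isometry of $\mathcal L_2(\R)$, and $H_i\Theta_i=H_i^*$ is the adjoint of $H_i$. We fix $b\ge1$ and $\tau>0$ such that, for all $i$ and $\omega$,
\begin{equation}\label{btau}
\begin{gathered}
|H_i(\jmath\omega)|\le b,\qquad |H_i(\jmath\omega)-1|\le\tau|\omega|,\\
\int|\vartheta_i|(ds)\cdot\int|s|\,|\vartheta_i|(ds)\le\tau .
\end{gathered}
\end{equation}
Thus $\tau$ measures the lag of the generation. Since $\int|\vartheta_i|(ds)\ge1$, it follows that $|\Theta_i(\jmath\omega)-1|\le\tau|\omega|$ and
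\begin{equation}\label{moments}
\int|s|\,|\vartheta_i|(ds)\le\tau,\qquad \int|s|^{1/2}|\vartheta_i|(ds)\le\sqrt\tau .
\end{equation}

\section{Passivity and resonances of the power network}\label{s:pass}
We first recall the passivity of the network around a steady state \cite{TBD}, and then bound the width of its resonances.

\begin{assumption}({\bf Steady state})\label{a:ss}
For a constant generation $\overline P$ and the demand $\overline P_d$, system \eqref{net} has a steady state with zero frequency deviations. There, the Hessian $W$ of $U$ with respect to $(\delta_1-\delta_N,\dots,\delta_{N-1}-\delta_N,V_1,\dots,V_N)$ is positive definite. \sq
\end{assumption}

Let $\zeta$ be the deviation of these coordinates from the steady state, let $f_{\rm all}\in\R^N$ collect all frequencies, and put
\[
x=(M^{1/2}f_{\rm all},\,W^{1/2}\zeta),\qquad p=P-\overline P-Hd .
\]
Then \eqref{net} takes the form
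\begin{equation}\label{sys}
\dot x=Ax+Bp+\nu(x),\qquad f=B^\top x,
\end{equation}
with $\nu$ smooth and $\nu(x)=O(|x|^2)$ near zero. By the \emph{linearized network} we mean \eqref{sys} with $\nu=0$.

\begin{lemma}({\bf Incremental passivity})\label{l:pass}
Under Assumption~\ref{a:ss}:
\begin{enumerate}
\item[(a)] $A+A^\top\le0$ and $\tr(B^\top B)=\sum_{i\le n}M_i^{-1}$.
\item[(b)] If $Ax+Bp=0$ and $B^\top x=0$, then $\mathbf 1^\top p=0$. If also $p=0$, then $x=0$.
\item[(c)] The pair $(B^\top,A)$ is detectable if $D_i>0$ for all $i>n$, and in particular if $n=N$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $Ff_{\rm all}=(f_1-f_N,\dots,f_{N-1}-f_N,0)$ and $\Lambda=\diag(0,X_i/T_{Vi})$. The linearization reads
\begin{align*}
\dot\zeta&=Ff_{\rm all}-\Lambda W\zeta\\
M\dot f_{\rm all}&=-Df_{\rm all}-F^\top W\zeta+(p,0),
\end{align*}
which gives (a). In (b), the angle rows make all frequencies equal, hence zero. Summing the frequency rows gives $\mathbf 1^\top p=0$, as $F\mathbf 1=0$. If $p=0$, then $F^\top W\zeta=0$ and $\Lambda W\zeta=0$, so $\zeta=0$. For (c), an eigenvector with eigenvalue in the closed right half-plane satisfies $Df_{\rm all}=0$ and $\Lambda W\zeta=0$. If also $B^\top x=0$, then $f_{\rm all}=0$, and again $F^\top W\zeta=0$, so $x=0$.
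\end{IEEEproof}

\begin{lemma}({\bf Total width of the resonances})\label{l:res}
Let $A+A^\top\le0$ and $g>0$. There is a set $\Omega_0$ with $|\Omega_0|\le4\pi g\tr(B^\top B)$ such that every solution of \eqref{sys} on $[0,T]$ satisfies, for every measurable $\Omega\supset\Omega_0$,
\begin{multline}\label{res}
\sqrt g\,\|[f]_T\|_{\Omega^c}\le\frac{\|[p]_T\|_{\Omega^c}}{\sqrt g}\\
+\sqrt2\Big(|x(0)|+|x(T)|+\int_0^T|\nu|\,dt\Big).
\end{multline}
\end{lemma}
\begin{IEEEproof}
Put $A_g=A-gBB^\top$, and let $O(t)=B^\top e^{A_gt}$ for $t\ge0$ and $O(t)=0$ for $t<0$. For any vector $\xi$ we have $\frac d{dt}|e^{A_gt}\xi|^2\le-2g|O(t)\xi|^2$, so $\|O\xi\|^2\le|\xi|^2/(2g)$. Hence $S=g\,\widehat{OB}$ satisfies, in the Frobenius norm,
\[
\frac1{2\pi}\int|S(\omega)|_F^2\,d\omega\le\frac g2\tr(B^\top B).
\]
By Chebyshev's inequality, $\Omega_0=\{\omega:|S(\omega)|_F>1/2\}$ has the stated measure.

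Now write $\dot x=A_gx+B(p+gf)+\nu$, and account for the jumps of $[x]_T$ at $0$ and $T$. This gives
\begin{align*}
[f]_T&=OB*([p]_T+g[f]_T)+\varphi,\\
\varphi&=Ox(0)-O(\cdot-T)x(T)+O*[\nu]_T .
\end{align*}
The norm $\|\varphi\|$ is at most the bracket in \eqref{res} divided by $\sqrt{2g}$. Outside $\Omega_0$ the first identity implies $|\widehat{[f]_T}|\le|\widehat{[p]_T}|/g+2|\hat\varphi|$, and \eqref{res} follows.
\end{IEEEproof}

The location of $\Omega_0$ depends on the whole network, but the bound on its measure does not.

\section{Optimal frequency regulation}\label{s:opt}
Each controlled area has the cost $\frac12Q_iP_i^2+R_iP_i$ with $Q_i>0$. Put $Q=\diag(Q_i)$ and $R=(R_1,\dots,R_n)^\top$. Among the generations that balance the constant demand, the cheapest one, $\overline P^{opt}$, is characterized by equal marginal costs:
\begin{equation}\label{marg}
Q\overline P^{opt}+R\in\operatorname{span}\mathbf 1 .
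\end{equation}

\begin{objective}({\bf Frequency regulation})
$\lim_{t\to\infty}f(t)=0$. \sq
\end{objective}

\begin{objective}({\bf Economic dispatch})
$\lim_{t\to\infty}P(t)=\overline P^{opt}$, without measuring the demand. \sq
\end{objective}

\begin{assumption}({\bf Optimal steady state})\label{a:opt}
Assumption~\ref{a:ss} holds with $\overline P=\overline P^{opt}$. \sq
\end{assumption}

We seek one controller that meets both objectives for all networks. Without damping, the two standard approaches are ruled out.

\begin{proposition}({\bf Limits of linear and passive designs})\label{pr:no}
\begin{enumerate}
\item[(a)] Let $N=n=2$, $D_1=D_2=0$, $\overline E_{f1}=\overline E_{f2}>0$ and $\overline P=\overline P_d$, and let $H_1^0$ and $H_2^0$ have relative degree at least two. Take any proper rational controller, centralized or not, that measures the frequencies and the turbine-governor states. For some $\Gamma_{12}>0$ the linearized closed loop is not asymptotically stable.
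\item[(b)] Let $h_i>0$ and $D_i=0$. Take any causal controller driven by $f_i$ that, starting from rest, changes $P_i$ for some input. Then area $i$ is not passive at the port formed by $f_i$ and the power that it receives from the lines.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
(a) At zero line flow the voltages decouple. The angles obey $M\ddot\delta+\lambda\iota\iota^\top\delta=-G\dot\delta$, where $\iota=(1,-1)^\top$, $\lambda=\Gamma_{12}\overline E_{f1}^2$, and $G(s)=O(s^{-2})$ as $s\to+\infty$. The closed loop transfer function from a power input along $\iota$ to $\iota^\top\delta$ is $1/(\psi+\lambda)$, with
\[
\psi(s)=\big(\iota^\top(s^2M+sG)^{-1}\iota\big)^{-1}=ms^2+O(1/s)
\]
and $1/m=1/M_1+1/M_2$. Suppose it is stable for every $\lambda>0$. Then the meromorphic function $\psi$ omits $(-\infty,0)$ in the right half-plane and, being an open map, omits $0$ and $\infty$ too. So $\sqrt\psi$ is positive real, and by \cite{Cauer}
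\[
\sqrt{\psi(s)}=as+\int_{[0,\infty)}\frac{s\,\mu(d\omega)}{s^2+\omega^2}
\]
for some $a\ge0$ and some positive measure $\mu$. Since $\sqrt\psi=\sqrt m\,s+O(s^{-2})$, we get $a=\sqrt m$ and $\mu=0$. Thus $1/(\psi+\lambda)=1/(ms^2+\lambda)$, which is not stable.

(b) Let $t_0$ be the first point in the support of $P_i-\overline P_i$. On $[t_0,t_0+h_i]$ this signal does not depend on the values of $f_i$ after $t_0$. We can therefore continue $f_i$ so that $f_i(t_0+h_i)=0$ and $\int_0^{t_0+h_i}f_i(P_i-\overline P_i)\,dt>0$. By \eqref{net}, this integral is the net incremental energy that the area has delivered, starting from rest.
\end{IEEEproof}

Part (a) applies also to the linearization of any smooth controller, and part (b) also to sliding mode controllers.

\section{Distributed autocorrelation control}\label{s:ctrl}
For a locally square integrable scalar signal $e$ that vanishes for $t<0$, define its empirical autocorrelation $\rho_t$ and the signal $\K e$ by
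\begin{equation}\label{K}
\begin{split}
\rho_t(\ell)&=\int_0^te(a)e(a-\ell)\,da,\qquad\ell\ge0,\\
(\K e)(t)&=\frac1{\rho_t(0)}\int_0^\infty\rho_t(\ell)\,e(t-\ell)\,d\ell ,
\end{split}
\end{equation}
with $(\K e)(t)=0$ when $\rho_t(0)=0$. The operator $\K$ is causal, and $\K(ce)=c\K e$ for real $c$. At time $t$ the whole signal $\K[e]_t$ can be computed. It agrees with $\K e$ up to time $t$, and serves as a forecast of $\K e$ afterwards.

\begin{assumption}({\bf Communication topology})\label{a:com}
The controlled areas communicate over a connected undirected graph with weighted Laplacian $L^{com}$. \sq
\end{assumption}

The controller of area $i$ starts with an empty memory, that is, $f_i$ is taken to be zero for $t<0$. It consists of the local part
\begin{equation}\label{local}
\begin{split}
y_i&=H_if_i,\qquad e_i=y_i-\kappa\,\K e_i,\\
v_i(t)&=\kappa\int_\R(\K[e_i]_t)(t+s)\,\vartheta_i(ds),
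\end{split}
\end{equation}
and of a distributed averaging integrator, as in \cite{TBD}:
\begin{equation}\label{dai}
\begin{split}
\dot\theta&=-k\big(y+QL^{com}(Q\theta+R)\big)\\
u&=\theta-gv .
\end{split}
\end{equation}
The value $\theta(0)$ is arbitrary, and $u=\theta=\theta(0)$ for $t<0$. With $\eps=10^{-3}b^{-4}$, the gains are chosen as
\begin{equation}\label{gains}
\kappa=\frac{\eps^2}\tau,\qquad
0<g\sum_{i\le n}\frac1{M_i}\le\frac{\eps^3}{4\tau},\qquad
k=\frac{\eps^4g}\tau .
\end{equation}

\begin{remark}({\bf Rationale})
The signal $w_i=\kappa\K e_i$ is the output of a passive system with input $y_i$. The command $\Theta_iw_i$ would carry this passivity over to the generation side, since $\langle f_i,H_i\Theta_iw_i\rangle=\langle y_i,w_i\rangle$. That command is not causal, so \eqref{local} replaces the future of $w_i$ by its forecast. The forecast is accurate because $|\rho_t|\le\rho_t(0)$. For a fixed passive filter, such a bound on the impulse response limits the integral of the dissipation over all frequencies. The kernel in \eqref{K} obeys the same limit, but its frequency response has real part $|\widehat{[e]_t}|^2/(2\|[e]_t\|^2)$. It therefore spends the available dissipation where the signal is. \sq
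\end{remark}

\begin{remark}({\bf Distributed control})
Equations \eqref{local} use only $f_i$, and in \eqref{dai} neighbours exchange only the marginal costs $Q_i\theta_i+R_i$. The areas must agree beforehand on $b$, $\tau$ and an upper bound for $\sum_{i\le n}M_i^{-1}$. \sq
\end{remark}

\begin{lemma}({\bf Well-posedness})\label{l:wp}
The closed loop has a unique maximal solution, and $u$ is continuous. The solution is global for the linearized network, and for the nonlinear network whenever $x$ stays bounded.
\end{lemma}
\begin{IEEEproof}
For $\sigma\in\R$ and $z=[e]_{\min(t,\sigma)}$, the number $(\K[e]_t)(\sigma)$ is a trilinear form in $z$, of norm at most $\sqrt t$, divided by $\|z\|^2$. This quotient is continuous at $z=0$, and elsewhere its derivative has norm at most $5\sqrt t$. Hence
\[
\sup_\sigma|(\K[e]_t-\K[e']_t)(\sigma)|\le5\sqrt t\,\|[e-e']_t\| .
\]
The closed loop is thus a Volterra system in $(x,\theta,e)$ that is globally Lipschitz on bounded time intervals, apart from the smooth term $\nu$. Picard iteration gives the claim. Continuity of $v$ follows by dominated convergence.
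\end{IEEEproof}

\section{Stability analysis and main result}\label{s:stab}
We begin with the operator $\K$. For a signal $e$ as in \eqref{K}, put
\begin{gather*}
E(t)=\rho_t(0),\qquad\Psi(t)=\int_0^\infty\rho_t(\ell)^2d\ell,\\
\Delta(t)=\int_0^t\frac{\Psi(a)e(a)^2}{E(a)^2}\,da ,
\end{gather*}
where quotients are read as zero if $E=0$. By the Cauchy--Schwarz inequality $|\rho_t(\ell)|\le E(t)$, so $\Psi(t)\le tE(t)^2$.

\begin{lemma}({\bf Passivity and predictability of $\K$})\label{l:K}
\begin{enumerate}
\item[(a)] For all $T\ge0$, $2\int_0^Te\,\K e\,dt=\Psi(T)/E(T)+\Delta(T)$.
\item[(b)] For all $s>0$, the function $t\mapsto(\K e-\K[e]_t)(t+s)$ has norm at most $4s\|e\|+\sqrt{2s\Delta(\infty)}$ in $\mathcal L_2(\R)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) We have $\partial_t\rho_t(\ell)=e(t)e(t-\ell)$, so $\dot\Psi=2Ee\,\K e$, while $\dot E=e^2$. Where $E>0$ this gives
\[
\frac d{dt}\frac\Psi E=2e\,\K e-\frac{\Psi e^2}{E^2}.
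\]
Integration proves (a), since $\Psi/E\le tE$ tends to zero with $E$.

(b) Put $\sigma=t+s$ and $\Xi_t=\int_0^\infty\rho_t(\ell)[e]_t(\sigma-\ell)\,d\ell$. The function to be estimated equals
\begin{equation}\label{split}
\frac{\Xi_\sigma-\Xi_t}{E(\sigma)}-\Xi_t\Big(\frac1{E(t)}-\frac1{E(\sigma)}\Big).
\end{equation}
The second term is absent if $E(t)=0$, and both are absent if $E(\sigma)=0$. From the formula for $\partial_t\rho_t$ we obtain, for $a\ge t$,
\begin{equation}\label{rhoinc}
\|\rho_a-\rho_t\|_{\mathcal L_2(0,\infty)}\le E(a)^{1/2}\int_t^a|e| .
\end{equation}
Consequently
\begin{align*}
|\Xi_\sigma-\Xi_t|&\le\sup|\rho_\sigma|\int_t^\sigma|e|
+\|\rho_\sigma-\rho_t\|_{\mathcal L_2(0,\infty)}E(t)^{1/2}\\
&\le2E(\sigma)\int_t^\sigma|e| .
\end{align*}
By Young's inequality, the first term of \eqref{split} has norm at most $2s\|e\|$.

Since $\Xi_t^2\le\Psi(t)E(t)$, the square of the second term is at most
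\[
\Psi(t)\Big(\frac1{E(t)}-\frac1{E(\sigma)}\Big)=\int_t^\sigma\frac{\Psi(t)e(a)^2}{E(a)^2}\,da .
\]
For $t\le a\le\sigma$, \eqref{rhoinc} gives $\Psi(t)\le2\Psi(a)+2sE(a)^2$. Integrating over $t$, the second term has squared norm at most $2s\Delta(\infty)+2s^2\|e\|^2$. Adding the two bounds proves (b).
\end{IEEEproof}

The next lemma takes the place of passivity of the generation side.

\begin{lemma}({\bf Dissipation on every small frequency set})\label{l:key}
Let Assumption~\ref{a:tg} hold. Apply \eqref{local}, with $\kappa$ as in \eqref{gains}, to any $f\in\mathcal L_2(0,\infty)$. Then $v\in\mathcal L_2$, and for \emph{every} set $\Omega$ with $|\Omega|\le2\pi\eps^3/\tau$,
\begin{equation}\label{key}
\langle f,Hv\rangle\ge\tfrac14\big(\|v\|^2+\|y\|_\Omega^2\big)-4\eps\|y\|^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
The inequality is a sum over the areas, so we treat one area and drop its index. Let $w=\kappa\K e$, so that $y=e+w$. By Lemma~\ref{l:K}(a), $\int_0^Tew\,dt\ge0$ for all $T$, and hence $\|e\|^2+\|w\|^2\le\|y\|^2$. Since $4ew\le y^2$, the same identity gives
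\begin{equation}\label{Delta}
\kappa\Delta(\infty)\le\tfrac12\|y\|^2 .
\end{equation}

The even extension of $\rho_T$ has the Fourier transform $|\widehat{[e]_T}|^2$, so $2\Psi(T)=\frac1{2\pi}\int|\widehat{[e]_T}|^4d\omega$. Using the Cauchy--Schwarz inequality and $|\Omega|\le2\pi\eps\kappa$, we find
\[
\|[e]_T\|_\Omega^2\le\sqrt{2\eps\kappa\Psi(T)}\le\frac{\kappa\Psi(T)}{2E(T)}+\eps E(T).
\]
By Lemma~\ref{l:K}(a), the first term on the right is at most $\int_0^Tew\,dt$. Letting $T\to\infty$ yields
\begin{equation}\label{ideal}
\langle y,w\rangle=\|w\|^2+\langle e,w\rangle\ge\|w\|^2+\|e\|_\Omega^2-\eps\|y\|^2 .
\end{equation}

Next, write $v=\Theta w+z$ on $\R$. By causality of $\K$,
\[
z(t)=\kappa\int_{s>0}(\K[e]_t-\K e)(t+s)\,\vartheta(ds).
\]
Minkowski's inequality, Lemma~\ref{l:K}(b), \eqref{moments} and \eqref{Delta} give
\[
\|z\|\le\kappa\big(4\tau\|e\|+\sqrt{2\tau\Delta(\infty)}\big)\le(4\eps^2+\eps)\|y\|\le2\eps\|y\| .
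\]
Since $H\Theta=H^*$ and $\|H^*f\|=\|y\|$,
\[
\langle f,Hv\rangle=\langle y,w\rangle+\langle H^*f,z\rangle\ge\langle y,w\rangle-2\eps\|y\|^2 .
\]
Finally, $\|v\|^2\le2\|w\|^2+8\eps^2\|y\|^2$ and $\|y\|_\Omega^2\le2\|w\|^2+2\|e\|_\Omega^2$. Together with \eqref{ideal}, these prove \eqref{key}.
\end{IEEEproof}

To state the main result, put $\tth=\theta-\overline P^{opt}$ and $\Lc=QL^{com}Q$. We measure the initial state and the demand fluctuation by
\[
J_0^2=|x(0)|^2+\frac{|\tth(0)|^2}k+\frac gk\,\tth(0)^\top\Lc\tth(0)+\frac{\|d\|^2}g .
\]

\begin{theorem}({\bf Main result: OLFC without passivity})\label{th:main}
Let Assumptions~\ref{a:tg}--\ref{a:com} hold, and apply the controller \eqref{local}--\eqref{gains}.
\begin{enumerate}
\item[(i)] On the linearized network, for all $x(0)$, $\theta(0)$, $d$ and $T\ge0$,
\begin{gather}
\sqrt g\,\|H[f]_T\|\le400\,b^4J_0,\label{b1}\\
|x(T)|^2+\frac{|\tth(T)|^2}k+g\|[v]_T\|^2\le(70\,b^2J_0)^2 .\label{b2}
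\end{gather}
\item[(ii)] On the linearized network, every solution achieves Objectives 1 and 2.
\item[(iii)] Let $(B^\top,A)$ be detectable. There are $\eta,C>0$, depending on the network, such that every solution of the nonlinear closed loop with $J_0\le\eta$ is global and satisfies $|x|+|\tth|\le CJ_0$. Moreover $x(t)\to0$, and Objectives 1 and 2 are achieved.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Steps 1--3 treat a solution on $[0,T]$ and keep the term $\nu$. Put
\[
J^2=J_0^2+\Big(\int_0^T|\nu|\,dt\Big)^2+2\int_0^T|x||\nu|\,dt .
\]
Let $y^\circ=H[f]_T$ and $v^\circ$ be the responses of \eqref{local} to the input $[f]_T$. They coincide with $y$ and $v$ up to time $T$. Take $\Omega_0$ from Lemma~\ref{l:res}, and let $\omega_0=\eps^3/\tau$ and $\Omega=\Omega_0\cup[-\omega_0,\omega_0]$. By \eqref{gains}, $|\Omega|\le(\pi+2)\eps^3/\tau$, so Lemma~\ref{l:key} applies. Define $Y=\sqrt g\,\|y^\circ\|$ and
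\[
Z^2=|x(T)|^2+\frac{|\tth(T)|^2}k+\int_0^T\!\tth^\top\Lc\tth\,dt+g\|v^\circ\|^2+g\|y^\circ\|_\Omega^2 .
\]

\emph{Step 1: the integrator.} By \eqref{marg}, $\dot\theta=-k(y+\Lc\tth)$. Multiplying by $\dot\theta^\top$ and integrating gives $\|[\dot\theta]_T\|^2\le k^2\|y^\circ\|^2+k\tth(0)^\top\Lc\tth(0)$, so
\begin{equation}\label{dtheta}
\|[\dot\theta]_T\|\le\sqrt g\,\frac{\eps^4}\tau(Y+J).
\end{equation}
Multiplying by $\tth^\top$ instead gives
\[
\int_0^Ty^\top\tth\,dt=\frac{|\tth(0)|^2-|\tth(T)|^2}{2k}-\int_0^T\tth^\top\Lc\tth\,dt .
\]
Let $\chi(t)=\int_{-\infty}^t(H^*[f]_T-y^\circ)$. Then $\hat\chi=(\Theta-I)\hat y^\circ/(\jmath\omega)$, so $\|\chi\|\le\tau\|y^\circ\|$ and $\|\dot\chi\|\le2\|y^\circ\|$. In particular $|\chi(T)|^2\le\|\chi\|\|\dot\chi\|\le2\tau\|y^\circ\|^2$. The signal $H^*[f]_T$ is integrable and vanishes after $T$, and $\tth$ is constant before time zero. Integration by parts therefore yields
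\[
\int_0^T\!f^\top H\tth\,dt=\int_0^T\!y^\top\tth\,dt+\chi(T)^\top\tth(T)-\int_0^T\!\chi^\top\dot\theta\,dt .
\]
The second term is at most $|\tth(T)|^2/(4k)+2\eps^4Y^2$. By \eqref{dtheta}, the third is at most $\eps^4Y(Y+J)$.

\emph{Step 2: the energy balance.} On $[0,T]$ we have $p=H(\tth-gv^\circ-d)$. By Lemma~\ref{l:pass}(a),
\[
\tfrac12|x(T)|^2\le\tfrac12|x(0)|^2+\int_0^T\big(f^\top p+|x||\nu|\big)dt .
\]
We use Step 1 for the contribution of $\tth$ and Lemma~\ref{l:key} for that of $v^\circ$. For $d$ we have $|\langle[f]_T,Hd\rangle|\le\|y^\circ\|\|d\|\le YJ$. It follows that
\[
\tfrac14Z^2\le\tfrac12J^2+(4\eps+3\eps^4)Y^2+(1+\eps^4)YJ,
\]
and hence
\begin{equation}\label{energy}
Z^2\le2J^2+17\eps Y^2+5YJ .
\end{equation}

\emph{Step 3: away from the resonances.} Write $p=\tth+q$ with
\begin{equation}\label{q}
q=\frac{H-I}s\,\dot\theta-H(gv+d).
\end{equation}
By causality, \eqref{btau} and \eqref{dtheta},
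\[
\|[q]_T\|/\sqrt g\le\eps^4(Y+J)+b(Z+J).
\]
The Fourier transform of $[\tth]_T$ equals
\[
\big(\widehat{[\dot\theta]_T}+\tth(0)-e^{-\jmath\omega T}\tth(T)\big)/(\jmath\omega),
\]
and $|\omega|>\omega_0$ on $\Omega^c$. Therefore
\begin{align*}
\frac{\|[\tth]_T\|_{\Omega^c}}{\sqrt g}
&\le\frac{\|[\dot\theta]_T\|}{\omega_0\sqrt g}+\frac{|\tth(0)|+|\tth(T)|}{\sqrt{\pi\omega_0g}}\\
&\le\eps(Y+J)+\sqrt\eps\,(Z+J).
\end{align*}
Lemma~\ref{l:res} now gives
\[
\sqrt g\,\|[f]_T\|_{\Omega^c}\le2\eps Y+b\,(2.6\,Z+3.1\,J).
\]
Since $Y\le Z+b\sqrt g\,\|[f]_T\|_{\Omega^c}$ and $2b\eps\le0.002$, we conclude that $Y\le4b^2(Z+J)$. With \eqref{energy},
\[
Y^2\le32b^4(Z^2+J^2)\le0.544\,Y^2+160b^4YJ+96b^4J^2 .
\]
Solving this inequality and returning to \eqref{energy}, we obtain
\begin{equation}\label{YZ}
Y\le400b^4J,\qquad Z\le70b^2J .
\end{equation}
For $\nu=0$ we have $J=J_0$, which proves (i).

\emph{Step 4: convergence for the linearized network.} By \eqref{dtheta} and \eqref{YZ}, $x$ and $\theta$ are bounded, $y$, $v$ and $\dot\theta$ are in $\mathcal L_2$, and $\tth^\top\Lc\tth$ is integrable. The terms of \eqref{q} are convolutions of two $\mathcal L_2$ functions, so they are bounded and tend to zero. Hence $\dot x$ is bounded, and $f$ is bounded and Lipschitz for $t\ge0$. So $y=Hf$ is uniformly continuous, and it tends to zero. The Tauberian theorem of Wiener and Pitt \cite[Theorem 9.7]{Rudin} states that a bounded, slowly oscillating function tends to zero if its convolution with an $\mathcal L_1$ kernel does, provided the Fourier transform of the kernel has no zeros. Thus $f\to0$.

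Suppose $\tth(t_j)\to p_\infty$ along some $t_j\to\infty$. As $\dot\theta\in\mathcal L_2$, there are $l_j\to\infty$ such that $\tth\to p_\infty$ uniformly on $[t_j,t_j+l_j]$. Integrability of $\tth^\top\Lc\tth$ forces $\Lc p_\infty=0$, that is, $Qp_\infty\in\operatorname{span}\mathbf 1$. Averaging \eqref{sys} over these intervals and passing to a subsequence, we find $x_\infty$ with $Ax_\infty+Bp_\infty=0$ and $B^\top x_\infty=0$. By Lemma~\ref{l:pass}(b), $\mathbf 1^\top p_\infty=0$, and so $p_\infty=0$. Hence $\tth\to0$ and $P-\overline P^{opt}=\tth+q+Hd\to0$. This proves (ii).

\emph{Step 5: the nonlinear network.} Constants may now depend on the network, but not on $T$. Regard $(x,\tth)$ as the state of the linear system
\[
\dot x=Ax+B\tth+Bq+\nu,\qquad\dot{\tth}=\dot\theta,
\]
with inputs $q$, $\nu$, $\dot\theta$ and outputs $f$, $\Lc\tth$. It passes the Hautus test for detectability. At nonzero eigenvalues this is the hypothesis of (iii), and at zero it follows from Lemma~\ref{l:pass}(b) as in Step 4. Output injection, with \eqref{dtheta} and \eqref{YZ}, then gives
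\[
\|[x]_T\|+\|[\tth]_T\|\le C\big(\|[f]_T\|+J+\|[\nu]_T\|\big).
\]
Splitting the spectrum of $[f]_T$ at any $\omega_1>0$, we also have
\[
\|[f]_T\|\le C_{\omega_1}\|y^\circ\|+\frac{\|[\dot f]_T\|}{\omega_1}+\frac{|f(0)|+|f(T)|}{\sqrt{\pi\omega_1}},
\]
because $H(\jmath\omega)$ is invertible. By \eqref{sys}, $\|[\dot f]_T\|\le C(\|[x]_T\|+\|[\tth]_T\|+J+\|[\nu]_T\|)$. Taking $\omega_1$ large, we obtain
\begin{equation}\label{L2}
\|[x]_T\|+\|[\tth]_T\|\le C\big(J+\|[\nu]_T\|\big).
\end{equation}
Let $m(T)=\max_{[0,T]}|x|+\|[x]_T\|$. As long as $m\le1$, the bound $|\nu|\le C|x|^2$ gives $J+\|[\nu]_T\|\le J_0+Cm^{3/2}$. So \eqref{YZ} and \eqref{L2} imply $m\le C_1(J_0+m^{3/2})$ for some $C_1\ge1$. The function $m$ is continuous and $m(0)\le J_0$. For small $J_0$ it follows that $m\le2C_1J_0$ on the whole interval of existence, and the solution is global. Then $J\le CJ_0$ for all $T$, and $x$ and $\tth$ are in $\mathcal L_2(0,\infty)$ together with their derivatives. They tend to zero, as does $q$, which proves (iii).
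\end{IEEEproof}

\begin{remark}({\bf Network independent gain})
Start at the optimal steady state and take the largest $g$ allowed by \eqref{gains}. Then \eqref{b1} reads
\[
\|H[f]_T\|\le C_b\,\tau\Big(\sum_{i\le n}\frac1{M_i}\Big)\|d\|,
\]
where $C_b$ depends only on $b$. The bound does not involve $N$, the topology, the susceptances, the damping or the operating point. \sq
\end{remark}

\begin{remark}({\bf Comparison with \cite{CH} and \cite{KvdS}})\label{r:conv}
Part (i) uses only that $A+A^\top\le0$ and that $\tr(B^\top B)$ obeys the bound in \eqref{gains}. It does not use connectivity of the communication graph. With $L^{com}=0$ we thus have one decentralized controller with a uniform weighted gain for all such passive plants, of any order. By Proposition~\ref{pr:no}(b), a delayed area under this controller is not passive. There is no conflict with the converse theorems of \cite{CH,KvdS}, in which the given system is linear. \sq
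\end{remark}

\section{Case study}\label{s:case}
We now show, by analyzing a chain of areas, that the gain must grow with $n$. Let $N=n$, $M_i=1$ and $D_i=0$, and let all $H_i$ be equal, with delay $h>0$ and relative degree $r$. The areas form a path with identical lines, equal exciter voltages and zero optimal flows. In deviations from the steady state, the linearized angle dynamics are
\begin{equation}\label{chain}
\ddot\delta+c^2L\delta=P-Hd,
\end{equation}
where $L$ is the Laplacian of the path and $c^2$ is proportional to the susceptance. We call a causal controller \emph{decentralized} if it produces locally square integrable commands, and $u_i$ stays at rest as long as $f_i$ has been zero. It may be nonlinear and time-varying, and it may know the network. We ask for a $\gamma$ such that, starting from rest,
\begin{equation}\label{gamma}
\|H[f]_T\|+\max_{[0,T]}|P|\le\gamma\|d\|\quad\text{for all $d$ and $T$}.
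\end{equation}
With $L^{com}=0$ and the largest $g$, our controller is decentralized. By \eqref{b1}, \eqref{b2} and Remark~\ref{r:conv}, it achieves $\gamma=O(n)$ uniformly in $c$.

\begin{theorem}({\bf Dependence on the number of areas})\label{th:low}
Let $\alpha<2/3$. For all sufficiently large $n$ there is a $c$ such that no decentralized controller satisfies \eqref{gamma} with $\gamma=n^\alpha$.
\end{theorem}
\begin{IEEEproof}
We send a pulse along the chain that passes each area before its generation can respond. Fix $\beta$ with $\max(\alpha,0)<\beta<2/3$, and put $c=n^{1-\beta}$, $t_i=i/c$ and $T=t_n+h$. Constants below do not depend on $n$ or on the controller.

\emph{The pulse.} Choose nonzero smooth functions $a$ and $\phi$ with compact support in $(0,1)$ and $(0,h/3)$, respectively. Let $\delta_i^0(t)=a(i/n)\phi(t-t_i)$ and $R^0=\ddot\delta^0+c^2L\delta^0$. By Taylor's formula, $R_i^0$ and its first $r$ derivatives are $O(t_n^{-1}+c^{-2})=O(n^{-\beta})$. They are supported in an interval of bounded length, so
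\[
\|R^0\|_{W^{r,2}}\le Cn^{1/2-\beta}.
\]

\emph{The demand.} Take a smooth $\chi$ that is zero up to $h/3$ and one from $h/2$ on, and put $\chi_i(t)=\chi(t-t_i)$. Define
\[
\delta_i=\delta_i^0+\chi_i\xi_i,\qquad\ddot\xi+c^2L\xi=P,
\]
where $\xi$ starts from rest and $P$ is the generation that results when the controller measures $f=\dot\delta$. Because of the delay, this defines $\delta$ successively on intervals of length $h$. As $\delta_i=0$ up to $t_i$, we have $P_i=0$ up to $t_i+h$, and so $\chi_iP_i=P_i$. Hence $\ddot\delta+c^2L\delta=P+R^0+R^1$, where
\[
R_i^1=\ddot\chi_i\xi_i+2\dot\chi_i\dot\xi_i+c^2\sum_{j\sim i}(\chi_i-\chi_j)\xi_j .
\]
Define $d$ in the frequency domain by $Hd=-R^0-R^1$. Then $\delta$ is the closed loop response of \eqref{chain} to $d$, and $\|d\|\le C\|R^0+R^1\|_{W^{r,2}}$.

\emph{The term $R^1$ is negligible.} Put $z_i=\dot\xi_i$ and $z_{i+1/2}=c(\xi_{i+1}-\xi_i)$, with $z_{1/2}=z_{n+1/2}=0$. For $j=1,\frac32,\dots,n$ we have
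\[
\dot z_j=c(z_{j+1/2}-z_{j-1/2})+P_j ,
\]
where $P_j=0$ for non-integer $j$. Let $\lambda=n^{-1/3}$ and $\bar z_j=e^{\lambda(j-ct)}z_j$. Since $P_j\ne0$ requires $j-ct\le-ch$,
\[
\frac d{dt}|\bar z|\le c\Big(2\sinh\frac\lambda2-\lambda\Big)|\bar z|+e^{-\lambda ch}|P| .
\]
The coefficient of $|\bar z|$ is at most $c\lambda^3$, and $c\lambda^3T\le2$ for large $n$. For $t\le t_j+2h/3$ we therefore get
\begin{equation}\label{leak}
|\dot\xi_j(t)|\le e^2Te^{-\lambda ch/3}\max_{[0,T]}|P| ,
\end{equation}
and $|\xi_j(t)|$ is at most $T$ times this bound.

The signal $R_i^1$ vanishes after $t_i+h/2+1/c$. For large $n$, this instant precedes $t_j+2h/3$ for all $j$ with $|j-i|\le r+1$, and until then $\ddot\xi_j=-c^2(L\xi)_j$. So $R_i^1$ and its first $r$ derivatives are combinations of these $\xi_j$ and $\dot\xi_j$, with coefficients $O(c^{r+2})$. Because $\lambda c=n^{2/3-\beta}$, the exponential in \eqref{leak} is smaller than any power of $1/n$. For large $n$ it follows that
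\[
\|d\|\le Cn^{1/2-\beta}+n^{-1}\max_{[0,T]}|P| .
\]

\emph{Conclusion.} If \eqref{gamma} holds with $\gamma=n^\alpha$, the last term is at most $\|d\|/2$. Then $\|H[f]_T\|\le2Cn^{1/2+\alpha-\beta}$. On the other hand, $f_i=\dot\delta_i^0$ on the support of $\delta_i^0$, so
\[
\|\dot\delta^0\|^2=\langle[f]_T,\dot\delta^0\rangle\le C\|H[f]_T\|\,\|\dot\delta^0\|_{W^{r,2}} .
\]
Both norms of $\dot\delta^0$ are of exact order $\sqrt n$. Thus $\|H[f]_T\|\ge\sqrt n/C$, a contradiction for large $n$.
\end{IEEEproof}

\section{Conclusions}\label{s:concl}
Network independent OLFC does not require passive generation, damping, or a bound on the lines. It is enough for each area to dissipate on all small frequency sets, and autocorrelation feedback achieves this through any turbine-governor that satisfies Assumption~\ref{a:tg}. The guarantee is global and uniform for linearized networks, and local for detectable nonlinear ones. With delay and decentralized control, the best worst-case gain on the chain grows with an exponent between $2/3$ and $1$ in the number of areas. We do not know the exact exponent.

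The result settles what is possible, and is not yet a practical design. The gains in \eqref{gains} are far too small for use in a real grid, and we have not tried to optimize them. The controller stores its entire past and relies on a model of its own turbine-governor. It remains open whether the region of attraction for the nonlinear network can be bounded from below by the depth of its energy well, as it can for passive designs.

\end{document}
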